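\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage[comma]{natbib}
\usepackage{algorithm}

\newtheorem{prop}{Proposition}[section]

\begin{document}

\title{A note on the balance attainable by a martingale sampling algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under standard conditions, a martingale sampling algorithm which modifies a bounded number $C$ of units per step makes the Narain-Horvitz-Thompson estimator consistent. With $q$ balancing variables, the fast cube method uses $C=q+1$. We study how much balance can be obtained with a smaller $C$. We assume that $q \geq 4$ is fixed, that the sampling fraction has a limit in $(0,1)$, and that the inclusion probabilities are bounded away from zero. The balancing variables are the inclusion probability and $q-1$ variables which, once divided by it, are independent across units with a common bounded density on a cube. For $2 \leq C \leq q/3+1$ and a sample size $n$, we prove that the smallest anticipated mean square error for the means of these variables is of exact order $n^{-(q+C-1)/(q-C+1)}$. The order $n^{-2}$ guaranteed by the cube method is attainable if and only if $C \geq q/3+1$.
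\end{abstract}

\newpage

\section{Introduction} \label{sec:1}

\noindent A sample is balanced when the Narain-Horvitz-Thompson estimators of $q$ auxiliary totals are close to the true values. The cube method \citep{dev:til:2004} selects such a sample by means of a martingale, which leads from the inclusion probabilities to the sample indicators. \citet{cha:2014} proved mean square consistency, under mild conditions, for any martingale algorithm in which the number $C$ of units modified per step is bounded. For bounded $q$, this covers the fast cube method of \citet{cha:til:2006}, where $C=q+1$. The value $q+1$ comes from linear algebra: for data in general position, fewer units cannot be moved without changing some estimated total. It does not follow that $q+1$ units are needed to end with a well balanced sample, and we may ask how much balance is compatible with a given $C$. For $2 \leq C \leq q$, the only sharp rates that we know of concern matched pairs \citep{cyt:2026}, a particular case of $C=2$. \\

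\noindent In this note, we prove a lower bound which applies to all martingale algorithms, and we construct an algorithm which attains it when $C \leq q/3+1$. We work with a fixed $q \geq 4$, a sample size $n$ proportional to the population size $N$, inclusion probabilities bounded away from zero, and a model $\xi$ with independent, bounded and continuous auxiliary values; see (H1), (H2) and (H5) below. For $2 \leq C \leq q/3+1$, the best algorithm has
    \begin{eqnarray} \label{main:rate}
      E_{\xi} E_p \left\| N^{-1}(\hat{t}_{x\pi}-t_x) \right\|^2 & \asymp & n^{-\frac{q+C-1}{q-C+1}},
    \end{eqnarray}
where $t_x$ is the vector of auxiliary totals and $E_p$ is the design expectation. The order $n^{-2}$ guaranteed by the cube method is attainable exactly when $C \geq q/3+1$. In this framework, the number of units per step can thus be divided by about three, and by no more. We also show that for independent standard Gaussian variables with $q/\log N \to \infty$, no algorithm with bounded $C$ balances asymptotically better than Poisson sampling. All limits are taken as $N \to \infty$.

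\section{Finite population framework} \label{sec:2}

\noindent Let $U=\{1,\ldots,N\}$, and let $\pi=(\pi_1,\ldots,\pi_N)^{\top}$ be a non-random vector of positive inclusion probabilities, whose sum $n$ is an integer. A martingale sampling algorithm is a martingale $\{\pi(i)\}$ in $[0,1]^N$ which starts at $\pi(0)=\pi$ and stops, after an almost surely finite number $T$ of steps, at the vector $I \in \{0,1\}^N$ of sample indicators. We say that it has \emph{width} $C$ if each innovation $\delta(i)=\pi(i)-\pi(i-1)$ has at most $C$ non-zero coordinates. The units, the direction and the length of a step may depend in any way on the past and on the auxiliary values of the whole population. A unit is \emph{undecided} as long as its current probability lies in $(0,1)$. \\

\noindent The total $t_y=\sum_{k \in U} y_k$ is estimated by $\hat{t}_{y\pi}=\sum_{k \in U} I_k y_k/\pi_k$. By orthogonality of the innovations,
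    \begin{eqnarray} \label{quad:var}
      E_p \sum_{i=1}^T \delta_k(i)^2 & = & \pi_k(1-\pi_k),
    \end{eqnarray}
and we write $D=\sum_{k \in U} \pi_k(1-\pi_k)$. Applying the Cauchy-Schwarz inequality to each step of an algorithm of width $C$, we get
    \begin{eqnarray} \label{var:bound}
      V_p(\hat{t}_{y\pi}) = E_p \sum_{i=1}^T \left\{\sum_{k \in U} \frac{y_k}{\pi_k} \delta_k(i)\right\}^2 \leq C \sum_{k \in U} \left(\frac{y_k}{\pi_k}\right)^2 \pi_k(1-\pi_k).
    \end{eqnarray}
This elementary refinement of the bound in \citet[Section 4]{cha:2014} shows why a small width is desirable: whatever the variable of interest, the variance is at most $C$ times that of Poisson sampling. \\

\noindent We write $d=q-1$. The vector of balancing variables is $x_k=\pi_k a_k$, where $a_k=(1,z_k^{\top})^{\top}$ and $z_k \in \mathbb{R}^d$, so that the first variable controls the sample size. Let $A$ be the $q \times N$ matrix with columns $a_k$, and let $\|\cdot\|$ be the Euclidean norm. The \emph{imbalance} of the algorithm is
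    \begin{eqnarray} \label{imbalance}
      B = E_p \|\hat{t}_{x\pi}-t_x\|^2 = E_p \sum_{i=1}^T \|A\delta(i)\|^2,
    \end{eqnarray}
and we call $\|A\delta(i)\|^2$ the \emph{cost} of step $i$. The largest variance $V_p(\hat{t}_{y\pi})$ over the variables $y_k=x_k^{\top}\psi$ with $\|\psi\| \leq 1$ lies between $B/q$ and $B$. We use the following assumptions, the first two of which are taken from \citet{cha:2014} with their labels.
\begin{itemize}
  \item[] H1. The sampling fraction $n/N$ tends to some $f \in (0,1)$.
  \item[] H2. There is a constant $\lambda_1>0$ such that $\pi_k \geq \lambda_1$ for all $k \in U$.
  \item[] H5. The number $q$ is fixed. Under the model $\xi$, the vectors $z_k$ are independent with a common law $\mu$ on $[0,1]^d$, which has a density bounded by a constant $M$.
\end{itemize}
Under (H1) and (H2), $D \geq \lambda_1(N-n)$ is of order $N$. Under (H5), the cube method has $B=O(1)$, since it keeps $A\pi(i)=A\pi$ until at most $q$ units are undecided \citep{dev:til:2004}. \\

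\noindent For $2 \leq C \leq q$, we put
    \begin{eqnarray} \label{def:beta}
      r=q+1-C & \textrm{and} & \beta=\frac{C-1}{r}.
    \end{eqnarray}
Note that $2\beta \geq 1$ if and only if $C \geq q/3+1$. The letters $c$ and $K$ stand for positive constants which may change from line to line, whereas numbered constants keep their value. They depend only on $q$, $C$, $M$, $f$, $\lambda_1$, and on the parameters $\alpha$, $\eta$, $\lambda$ where these appear.

\section{Lower bounds for the imbalance} \label{sec:3}

\noindent Let $2 \leq C \leq q$ and $0<\varepsilon \leq 1/2$. Denote by $U_0$ the set of the units $k$ such that $a_k$ is within distance $\varepsilon$ of the linear span of $C-1$ other columns of $A$. Let $\delta$ have at most $C$ non-zero coordinates, and let $k$ maximize $|\delta_k|$. We have $\|\delta\|^2 \leq C\delta_k^2$, and if $k \notin U_0$ we also have $\|A\delta\| \geq \varepsilon|\delta_k|$. In all cases,
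    \begin{eqnarray*}
      \|\delta\|^2 & \leq & C\varepsilon^{-2}\|A\delta\|^2+C\sum_{l \in U_0} \delta_l^2.
    \end{eqnarray*}
We sum over the steps and use (\ref{quad:var}) and (\ref{imbalance}). Every algorithm of width $C$ therefore satisfies
    \begin{eqnarray} \label{low:1}
      B & \geq & \varepsilon^2\left(\frac{D}{C}-\frac{|U_0|}{4}\right).
    \end{eqnarray}

\noindent We now bound $|U_0|$ under (H5). Suppose that $(v_0,v^{\top})^{\top}$ is a linear combination of $C-1$ columns $a_l$, and is within distance $\varepsilon$ of $a_k$. Then $v_0 \geq 1/2$, the point $v/v_0$ is in the affine hull of the corresponding $z_l$, and
    \begin{eqnarray*}
      \|z_k-v/v_0\| \leq 2\left(|v_0-1|\,\|z_k\|+\|z_k-v\|\right) \leq 2(\sqrt{d}+1)\varepsilon.
    \end{eqnarray*}
This hull has codimension at least $d-(C-2)=r$, so the points of the unit cube which are that close to it have a volume at most $K\varepsilon^r$. Conditioning on the $z_l$ and summing over the choices of $C-1$ units gives $\Pr(k \in U_0) \leq KN^{C-1}\varepsilon^r$. Take $\varepsilon=c_0N^{-\beta}$ with $c_0 \leq 1/2$. By Markov's inequality, $|U_0| \leq Kc_0^rN/\alpha$ with probability at least $1-\alpha$. Under (H1) and (H2), this is at most $2D/C$ if $c_0$ is small enough, and (\ref{low:1}) then gives $B \geq \varepsilon^2D/(2C)$. We have proved the following result.

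\begin{prop} \label{prop:low}
  Suppose that (H1), (H2) and (H5) hold, and let $2 \leq C \leq q$ and $\alpha \in (0,1)$. There is $c>0$ such that for $N$ large enough, with model probability at least $1-\alpha$, every martingale sampling algorithm of width $C$ satisfies
    \begin{eqnarray*}
      B & \geq & c\,N^{1-2\beta}.
    \end{eqnarray*}
\end{prop}

\noindent The algorithm is not required to be of fixed size, and its number of steps is arbitrary. Since $B$ depends on the sampling design only, a design with a smaller imbalance has no martingale implementation of width $C$ at all. For $C=2$ we obtain the order $N^{1-2/d}$. It was established for matched pairs with $\pi_k=1/2$ by \citet[Theorems 3.1 and 3.4]{cyt:2026}, and we see that it cannot be improved by adaptive rules such as the local pivotal method \citep{gra:lun:sch:2012}. \citet{cyt:2026} also gives lower bounds for arbitrary designs, but over nonparametric classes of variables. For a fixed list of variables, the restriction on the width is essential: with $\pi_k=1/2$ and continuous variables, the differences between a sample and its complement can be made exponentially small \citep[see][and the references therein]{tur:mek:rig:2020}. \\

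\noindent When $q$ grows, we can use the restricted isometry argument of compressed sensing \citep{can:tao:2005}. For $C \leq d$, the smallest singular value of a $d \times C$ matrix with independent standard Gaussian entries is less than $\sqrt{d}-\sqrt{C}-h$ with probability at most $\exp(-h^2/2)$ \citep[Theorem II.13]{dav:sza:2001}. We take $h^2=2(C+1)\log N$, and sum over the at most $N^C$ sets of $C$ units. Outside an event of probability at most $1/N$, this bounds $\|A\delta\|/\|\delta\|$ from below for all steps of width $C$. With (\ref{quad:var}) and (\ref{imbalance}), we get Proposition \ref{prop:gauss}.

\begin{prop} \label{prop:gauss}
  Suppose that the $z_k$ are independent standard Gaussian vectors in $\mathbb{R}^d$, and that $C \leq \min(d,N)$. With model probability at least $1-1/N$, every martingale sampling algorithm of width $C$ satisfies
    \begin{eqnarray*}
      B & \geq & D\left\{\sqrt{d}-\sqrt{C}-\sqrt{2(C+1)\log N}\right\}_+^2.
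    \end{eqnarray*}
\end{prop}

\noindent If $C\log N=o(q)$, this bound is equivalent to $qD$, which is the value of $E_{\xi}(B)$ for Poisson sampling. The condition $C=O(1)$ in \citet[Proposition 4.1]{cha:2014} therefore excludes any effective balancing on such variables when $q/\log N \to \infty$.

\section{Nearly dependent sets of units} \label{sec:4}

\noindent To attain the bound of Proposition \ref{prop:low}, we need steps of low cost among units which earlier steps have left undecided. These units are no longer independent, and this section provides the tools to handle them. We assume that $3 \leq C \leq q$, and we identify the units with their points $z_k$. Random points are called \emph{$M$-regular} if they are independent, with a common density on $[0,1]^d$ bounded by $M \geq 1$. \\

\noindent A set of $C$ points is \emph{$\varepsilon$-dependent} if there is $v \in \mathbb{R}^C$ such that
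    \begin{eqnarray} \label{def:dep}
      \|v\|=1, \qquad \sum_{l} v_l=0, \qquad \Big\|\sum_{l} v_l z_l\Big\| \leq \varepsilon.
    \end{eqnarray}
We also need a non-degenerate form of this property. Write $z=(s,w)$ with $s \in \mathbb{R}^{C-2}$ and $w \in \mathbb{R}^r$. Given $z_1,\ldots,z_C$, let $u_l$ be $(-1)^l$ times the determinant of the $C-1$ vectors $(1,s_j^{\top})^{\top}$, $j \neq l$. Then $\sum_l u_l=0$, $\sum_l u_ls_l=0$, and $|u_l| \leq (C-1)!$ for points in the unit cube. The set is \emph{$(\theta,\varepsilon)$-flat} if
    \begin{eqnarray} \label{def:flat}
      \min_l |u_l| \geq \theta & \textrm{and} & \Big\|\sum_l u_lw_l\Big\|_{\infty} \leq \varepsilon.
    \end{eqnarray}
This is unaffected by reordering or translating the points. A $(\theta,\varepsilon)$-flat set is $(q\varepsilon/\theta)$-dependent, with $v=u/\|u\|$. If everything but $w_l$ is fixed, (\ref{def:flat}) confines $w_l$ to a cube of side $2\varepsilon/\theta$. Hence, if one point is $M$-regular and the others are fixed,
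    \begin{eqnarray} \label{flat:up}
      \Pr\{\textrm{the set is } (\theta,\varepsilon)\textrm{-flat}\} & \leq & M(2\varepsilon/\theta)^r.
    \end{eqnarray}

\noindent We first prove a converse to (\ref{flat:up}). Let $z_1,\ldots,z_{C-1}$ be $M$-regular, let $z_C \in [0,1]^d$ be fixed, and let $0<\varepsilon \leq 1$. We translate the points so that $z_C=0$. Let $G$ be an independent $r \times (C-2)$ matrix of independent standard Gaussian variables, and consider the event
    \begin{eqnarray*}
      \mathcal{E} & = & \left\{\|w_l-Gs_l\|_{\infty} \leq \varepsilon/C! \textrm{ for } l=1,\ldots,C-1\right\}.
    \end{eqnarray*}
Since $\sum_l u_lw_l=\sum_{l<C} u_l(w_l-Gs_l)$, the second condition in (\ref{def:flat}) holds on $\mathcal{E}$. With probability at least $1/2$ we have $\|s_1\|_{\infty} \geq 1/(4M)$, and given such an $s_1$, the density of $Gs_1$ is bounded below on $[-2,2]^r$. The condition for $l=1$ in $\mathcal{E}$ has thus a probability at least $c\varepsilon^r$. Given $G$, the $C-1$ conditions are independent and equally likely, so Jensen's inequality gives $\Pr(\mathcal{E}) \geq c_1\varepsilon^{r(C-1)}$. \\

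\noindent Integrating first over the $w_l$ for fixed $G$, we also have
    \begin{eqnarray*}
      \Pr\big(\mathcal{E},\ \min_l|u_l|<\theta\big) & \leq & \{M(2\varepsilon)^r\}^{C-1}\,\mathrm{vol}(\theta),
    \end{eqnarray*}
where $\mathrm{vol}(\theta)$ is the volume of the set of $(s_1,\ldots,s_{C-1}) \in [-1,1]^{(C-2)(C-1)}$ such that $\min_l|u_l|<\theta$. Each $u_l$ is a non-zero polynomial in these variables, so $\mathrm{vol}(\theta) \to 0$ as $\theta \to 0$. We may therefore fix $\theta \in (0,1]$, depending only on $q$, $C$ and $M$, so that $\mathcal{E}$ and (\ref{def:flat}) hold together with probability at least $c_1\varepsilon^{r(C-1)}/2$. Finally, condition on points which satisfy (\ref{def:flat}). The square matrix $(s_1,\ldots,s_{C-2})$ has determinant $\pm u_{C-1}$, so the $r$ rows of $G(s_1,\ldots,s_{C-2})$ are independent with densities at most $1/\theta$. The conditional probability of $\mathcal{E}$ is then at most $\theta^{-r}(2\varepsilon)^{r(C-2)}$. Dividing the last two bounds yields Proposition \ref{prop:flat}.

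\begin{prop} \label{prop:flat}
  For any $M \geq 1$, there are $\theta=\theta(M) \in (0,1]$ and $c>0$ such that, for all $\varepsilon \in (0,1]$, any fixed point of $[0,1]^d$ and $C-1$ $M$-regular points form a $(\theta,\varepsilon)$-flat set with probability at least $c\varepsilon^r$.
\end{prop}

\noindent Our next aim is to find a nearly dependent set in \emph{every} large subset of $m$ regular points. We use the hypergraph container theorem of \citet{bal:mor:sam:2015} and \citet{sax:tho:2015}, in the way it is used by these authors for random sets; see \citet{bal:sol:2018} for an application to collinear points. The following is a special case of Theorem 2.2 in \citet{bal:mor:sam:2015}.
\begin{quote}
  Given $C$, $\kappa \in (0,1)$ and $K' \geq 1$, there is $K_0 \geq 1$ with the following property. Let $H$ be a non-empty family of $C$-element subsets, called edges, of a set of $\nu$ vertices, and let $\tau \in (0,1)$. Suppose that (i) any set of at least $\kappa\nu$ vertices contains at least $|H|/K'$ edges, and that (ii) for $\ell=1,\ldots,C$, any set of $\ell$ vertices lies in at most $K'\tau^{\ell-1}|H|/\nu$ edges. Then there is a map $F$, whose values are sets of fewer than $\kappa\nu$ vertices, such that any set $\mathcal{V}$ of vertices containing no edge satisfies $J \subset \mathcal{V} \subset J \cup F(J)$ for some $J$ with $|J| \leq K_0\tau\nu$.
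\end{quote}

\noindent Fix $M \geq 1$ and $\eta \in (0,1)$. Choose $\kappa$ so that $(2M\kappa)^{\eta/2}=1/(3e)$, and take $\theta=\theta(1/\kappa)$ from Proposition \ref{prop:flat}. Let $\zeta>0$ be a constant to be chosen, let $m \geq 1/\zeta$, and put $\varepsilon=(\zeta m)^{-\beta}$. We divide the unit cube into $\nu=L^d$ equal cells, which are the vertices. An edge is a set of $C$ cells whose centres are $(\theta/2,2\varepsilon)$-flat. We take $L$ so large that $L \geq 1/\varepsilon$, that $\kappa\nu \geq m$, and that $\tau=\zeta m/\nu<1$. By uniform continuity, we may also assume that the cells of any $(\theta,\varepsilon)$-flat set form an edge, and that any points taken one from each cell of an edge are $(\theta/4,3\varepsilon)$-flat. Note that the points of a flat set are distinct, since $C \geq 3$ and no $u_l$ vanishes. \\

\noindent By the remark which led to (\ref{flat:up}), any $C-1$ cells lie in at most $L^{C-2}(8\varepsilon L/\theta+1)^r \leq K\varepsilon^r\nu$ edges. Hence $|H| \leq K\varepsilon^r\nu^C$, and any $\ell<C$ cells lie in at most $K\varepsilon^r\nu^{C-\ell}$ edges. Conversely, the uniform law on a union of at least $\kappa\nu$ cells has a density at most $1/\kappa$. Drawing all $C$ points from this law and applying Proposition \ref{prop:flat}, we see that these cells contain at least $c\varepsilon^r(\kappa\nu)^C/C!$ edges. This proves (i), and shows that
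    \begin{eqnarray*}
      \tau^{\ell-1}|H|/\nu & \geq & c\,(\zeta m)^{\ell-1}\varepsilon^r\nu^{C-\ell}.
    \end{eqnarray*}
Condition (ii) follows for $\ell<C$ because $\zeta m \geq 1$, and for $\ell=C$ because $(\zeta m)^{C-1}\varepsilon^r=1$. The resulting $K'$ and $K_0$ do not depend on $\zeta$, $m$ or $L$, and we can now choose $\zeta=\eta/(2K_0)$. Then $K_0\tau\nu=\eta m/2$. \\

\noindent Consider $m$ $M$-regular points, and suppose that a subset with index set $S_1$, where $|S_1| \geq \eta m$, contains no $(\theta/4,3\varepsilon)$-flat set. The cells that it occupies contain no edge. Choosing one point in each cell of the corresponding $J$, we obtain $S_2 \subset S_1$ with $|S_2| \leq \eta m/2$. All the points indexed by $S_1 \setminus S_2$ lie in $J \cup F(J)$, a region of volume at most $2\kappa$ which is determined by the points indexed by $S_2$. There are at most $3^m$ pairs $(S_1,S_2)$, so the probability that such a subset exists is at most
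    \begin{eqnarray*}
      3^m(2M\kappa)^{\eta m/2} & = & e^{-m}.
    \end{eqnarray*}
Since a $(\theta/4,3\varepsilon)$-flat set is $(12q\varepsilon/\theta)$-dependent, we obtain Proposition \ref{prop:thin}.

\begin{prop} \label{prop:thin}
  For any $M \geq 1$ and $\eta \in (0,1)$, there is $K_1$ such that the following holds for all $m \geq K_1$. With probability at least $1-e^{-m}$, every subset of at least $\eta m$ out of $m$ $M$-regular points contains a $(K_1m^{-\beta})$-dependent set.
\end{prop}

\noindent Proposition \ref{prop:thin} will allow us to decide all but a small proportion of the units. To deal with the others, we attach them to new points. From now on $\theta=\theta(M)$ and $K_2=q/\theta$. Let $R$ be a set of $m \geq C$ $M$-regular points, and put $\varepsilon=m^{-\beta}$, so that $\varepsilon^r=m^{1-C}$. Let $W$ be a fixed set of at most $m$ points of $[0,1]^d$ which contains no $(K_2\varepsilon)$-dependent set. A \emph{link} is a $(\theta,\varepsilon)$-flat set made of one point of $W$ and $C-1$ points of $R$. We show that there are many disjoint links. By Proposition \ref{prop:flat}, the number $X$ of links satisfies
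    \begin{eqnarray*}
      E(X) \geq c\,|W|\binom{m}{C-1}m^{1-C} \geq c\,|W|.
    \end{eqnarray*}

\noindent A set $\sigma$ of $C-1$ points of $R$ lies in at most $C-1$ links. Indeed, if it lies in one link, its $s$-components are affinely independent, and there is an affine map $\varphi$ such that $w=\varphi(s)$ on $\sigma$. By (\ref{def:flat}), any point $(s,w)$ linked to $\sigma$ has $\|w-\varphi(s)\|_{\infty} \leq \varepsilon/\theta$. If there were $C$ such points in $W$, we could solve the $C-1$ equations $\sum_l v_l=0$ and $\sum_l v_ls_l=0$ on these points with $\|v\|=1$. This would give
    \begin{eqnarray*}
      \Big\|\sum_l v_lz_l\Big\| = \Big\|\sum_l v_l\{w_l-\varphi(s_l)\}\Big\| \leq \sqrt{Cr}\,\varepsilon/\theta \leq K_2\varepsilon,
    \end{eqnarray*}
contrary to the assumption on $W$. \\

\noindent Let $Z$ be the number of ordered pairs of intersecting links, equal or not, and let $Y$ be the largest number of disjoint links. A given candidate for a link meets at most $m^{C-1}+|W|(C-1)m^{C-2} \leq Cm^{C-1}$ candidates. Those with the same part in $R$ include at most $C-1$ links. Each of the others contains a new point of $R$, so by (\ref{flat:up}) it is a link with conditional probability at most $Km^{1-C}$. Thus $E(Z) \leq KE(X)$. Tur\'an's theorem, applied to the intersection graph of the links, gives $X^2 \leq YZ$. By the Cauchy-Schwarz inequality,
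    \begin{eqnarray*}
      E(Y) \geq E(X)^2/E(Z) \geq c\,|W|
    \end{eqnarray*}
for non-empty $W$. Let $Y_l$ be the value of $Y$ when the $l$-th point of $R$ is deleted. We have $0 \leq Y-Y_l \leq 1$. Also, $\sum_l(Y-Y_l) \leq (C-1)Y$, since only the points of a fixed optimal family can contribute. For a non-negative function of independent variables with these two properties, \citet{mcd:ree:2006} prove that
    \begin{eqnarray*}
      \Pr\{Y \leq E(Y)-h\} & \leq & \exp\left[-\frac{h^2}{2\{(C-1)E(Y)+h/3\}}\right] \qquad \textrm{for } h>0.
    \end{eqnarray*}
We take $h=E(Y)/2$. A family of disjoint links which is maximal for inclusion meets every link, so it has at least $Y/C$ members. This gives Proposition \ref{prop:link}.

\begin{prop} \label{prop:link}
  For any $M \geq 1$, there is $c_2 \in (0,1]$ with the following property. Let $R$ be a set of $m \geq C$ $M$-regular points, and let $W$ be a fixed set of at most $m$ points of $[0,1]^d$ with no $(K_2m^{-\beta})$-dependent subset. With probability at least $1-\exp(-c_2|W|)$, every maximal family of disjoint links has at least $c_2|W|$ members.
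\end{prop}

\section{Optimal balance for a martingale sampling algorithm} \label{sec:5}

\noindent Our algorithm is made of the elementary steps of \citet{dev:til:2004}. Let $p$ be the current vector of probabilities, and let $v \neq 0$ be supported on undecided units, with $\sum_k v_k=0$. Let $h_1$ and $h_2$ be the largest numbers such that $p+h_1v$ and $p-h_2v$ belong to $[0,1]^N$. The \emph{step along $v$} moves to the first vector with probability $h_2/(h_1+h_2)$, and to the second otherwise. It has mean zero, preserves $\sum_k p_k$, and decides at least one more unit. \\

\noindent A step on an $\varepsilon$-dependent set is a step along the vector in (\ref{def:dep}), and costs at most $C\varepsilon^2$. A step on a link is a step along $u$. A \emph{pivotal step} \citep{dev:til:1998} involves two units $k$ and $l$ with $v_k=-v_l$, and costs at most $\|z_k-z_l\|^2 \leq d$. Whenever a choice is left open, it is made by a fixed measurable rule which looks only at the sets of units named in the instruction. Expected costs refer to both the model and the design. We put $\rho=\min(2\beta,1)$, and we still assume that $3 \leq C \leq q$. \\

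\noindent We first show how to decide, at a low cost, a set $W$ of at most $b$ units, where $b \geq 1$. Their points in $[0,1]^d$ and their current probabilities are arbitrary. We use a reserve $R$ of other units, whose points are $M$-regular and whose probabilities lie in $[\lambda,1-\lambda]$, with $0<\lambda \leq 1/2$. Put
    \begin{eqnarray*}
      \omega=\frac{\lambda\theta}{(C-1)!}, \quad \gamma=\frac{c_2\omega^2}{4}, \quad b_i=2b(1-\gamma)^i, \quad m_i=\left\lceil 2b(1-\gamma)^{i/2}\right\rceil.
    \end{eqnarray*}
The sum of the $m_i$ over the indices $i \geq 0$ with $b_i \geq C$ is at most $K_3b$, where $K_3=8/\gamma$. If $|R| \geq K_3b$, we can thus fix in advance disjoint subsets $R_i$ of $R$ with these sizes. Progress is measured by
    \begin{eqnarray*}
      \Phi & = & \sum_{k \in W}\left\{\mathbf{1}(0<p_k<1)+p_k(1-p_k)\right\},
    \end{eqnarray*}
which lies between $1$ and $5/4$ times the number of undecided units in $W$. The procedure is given in Algorithm \ref{algo:1}. \\

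\begin{algorithm}[htb!]
For $i=0,1,\ldots$, and as long as $b_i \geq C$ and $\Phi \leq b_i$, run the following round:
\begin{enumerate}
  \item[(a)] While the undecided units of $W$ contain a $(K_2m_i^{-\beta})$-dependent set, make a step on such a set.
  \item[(b)] Take a maximal family of disjoint links between the undecided units of $W$ and $R_i$, and make one step on each link.
\end{enumerate}
Then make pivotal steps inside $W$ until at most one of its units is undecided.
\caption{Deciding a set $W$ with the help of a reserve $R$} \label{algo:1}
\end{algorithm}

\noindent Since $p_k(1-p_k)$ is concave, no step increases $\Phi$ in conditional expectation. A step on a link decreases it by at least $\omega^2$ in conditional expectation. To see this, let $k$ be the unit of $W$ in the link, and scale the direction so that $v_k=1$. The other units of the link have not been moved yet, and have $|v_l| \leq \lambda/\omega$. Hence $h_1 \geq \min(1-p_k,\omega)$ and $h_2 \geq \min(p_k,\omega)$. If $\omega \leq p_k \leq 1-\omega$, the expected decrease of $p_k(1-p_k)$ is $h_1h_2 \geq \omega^2$. If $p_k<\omega$, then $h_2=p_k \leq h_1$, and unit $k$ is decided with probability at least $1/2$. The case $p_k>1-\omega$ is symmetric. \\

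\noindent Suppose that round $i$ is run. It has at most $b_i$ steps, since each step in (a) decides a unit of $W$, and each remaining unit is in at most one link. We claim that, conditionally on the earlier rounds,
    \begin{eqnarray} \label{round}
      \Pr(\Phi>b_{i+1} \textrm{ at the end of round } i) & \leq & 2\exp(-cb_i).
    \end{eqnarray}
If at most $b_i/2$ units of $W$ are undecided after (a), the round ends with $\Phi \leq 5b_i/8 \leq b_{i+1}$. Otherwise we use Proposition \ref{prop:link}, which applies because $b_i \leq m_i$ and $R_i$ has played no role so far. Except with probability $\exp(-c_2b_i/2)$, there are at least $c_2b_i/2$ links in (b). The conditionally expected decreases of $\Phi$ in the round then add up to at least $2\gamma b_i$. Each step changes $\Phi$ by at most $2C$. By the Azuma-Hoeffding inequality, the sum of the centred changes in the round exceeds $\gamma b_i$ with probability at most $\exp\{-\gamma^2b_i/(32C^2)\}$. Outside these two events, the round ends with $\Phi \leq b_i-2\gamma b_i+\gamma b_i=b_{i+1}$, which proves (\ref{round}). \\

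\noindent Each step of round $i$ costs at most $CK_2^2m_i^{-2\beta}$, so the total cost of the rounds is at most
    \begin{eqnarray*}
      K\sum_{i \geq 0} b_im_i^{-\rho} \leq Kb^{1-\rho}\sum_{i \geq 0}(1-\gamma)^{i/2} \leq Kb^{1-\rho}.
    \end{eqnarray*}
Initially $\Phi \leq b_0$. If the rounds stop because the event in (\ref{round}) occurs, the final pivotal steps cost at most $db_i$. Otherwise fewer than $C$ units of $W$ are left, and these steps cost at most $dC$. Their expected cost is at most $dC+2d\sum_i b_i\exp(-cb_i)$, which is bounded uniformly in $b$ because the $b_i$ form a geometric sequence. We have obtained Proposition \ref{prop:absorb}.

\begin{prop} \label{prop:absorb}
  Let $3 \leq C \leq q$ and $b \geq 1$. Let $W$ be a set of at most $b$ units with given points in $[0,1]^d$. Let $R$ be a set of at least $K_3b$ other units, with $M$-regular points and with probabilities in $[\lambda,1-\lambda]$. Then Algorithm \ref{algo:1} has width $C$, leaves at most one unit of $W$ undecided, and has an expected cost at most $Kb^{1-\rho}$.
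\end{prop}

\noindent The reserve has to be decided in its turn. We therefore alternate Propositions \ref{prop:thin} and \ref{prop:absorb} along a sequence of smaller and smaller reserves, in the spirit of iterative absorption in combinatorics \citep{kno:kuh:ost:2015}. We take these reserves in shrinking cubes, which avoids a factor $\log N$ in the boundary case $C=q/3+1$. \\

\noindent Suppose that (H1), (H2) and (H5) hold, and let $\lambda=\min\{\lambda_1,(1-f)/3\}$. Since $\sum_k(1-\pi_k)=N-n$, the number of units with $\pi_k \in [\lambda,1-\lambda]$ is at least $N-n-\lambda N$, which is at least $\lambda N$ for large $N$. Among them we fix disjoint blocks, the $j$-th of size $\lfloor \lambda N2^{-j}\rfloor$ for $j \geq 1$. By repeatedly keeping the most probable of $2^d$ subcubes, we get cubes $[0,1]^d=Q_0 \supset Q_1 \supset \cdots$ such that $Q_j$ has side $2^{-j}$ and $\mu(Q_j) \geq 2^{-dj}$. When $Q_j$ is rescaled to the unit cube, the conditional laws $\mu(\cdot|Q_j)$ and $\mu(\cdot|Q_{j+1})$ have densities at most $2^dM$. We use the constants of Propositions \ref{prop:thin} and \ref{prop:absorb} for this density bound, with
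    \begin{eqnarray*}
      c_3=\lambda2^{-q}/8 & \textrm{and} & \eta=c_3/K_3.
    \end{eqnarray*}
Put $N_0=N$ and $N_j=\lfloor \lambda N2^{-qj}/4\rfloor$ for $j \geq 1$, and let $j^*$ be the last index such that $N_j \geq \max(K_1,1/\eta)$. Then $N_{j^*}=O(1)$, and $N_{j+1} \geq c_3N_j=K_3\eta N_j$ for $j<j^*$. \\

\noindent For $1 \leq j \leq j^*$, let $P_j$ consist of the first $N_j$ units of the $j$-th block whose points lie in $Q_j$. If there are not that many, we put $P_j=\emptyset$. The number of such units is binomial with mean at least $2N_j$, so $\Pr(P_j=\emptyset) \leq \exp(-N_j/4)$ by Chernoff's bound. Let $P_0$ contain all the remaining units of $U$. Given which units of each block lie in the corresponding cube, the points are still independent, and those of $P_j$ have the law $\mu(\cdot|Q_j)$ for $j \geq 1$. The sample is selected by Algorithm \ref{algo:2}. \\

\begin{algorithm}[htb!]
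For $j=0,\ldots,j^*$, run the following stage:
\begin{enumerate}
  \item While the undecided units of $P_j$ contain a $(2^{-j}K_1N_j^{-\beta})$-dependent set, make a step on such a set. Let $W$ be the set of units of $P_j$ which remain undecided.
  \item If $j<j^*$, $P_{j+1} \neq \emptyset$ and $|W| \leq \eta N_j$, rescale $Q_j$ to the unit cube and run Algorithm \ref{algo:1} on $W$, with $R=P_{j+1}$ and $b=\eta N_j$.
  \item Otherwise, make pivotal steps inside $W$ until at most one of its units is undecided.
\end{enumerate}
Finally, for $j=j^*-1,\ldots,0$, make a pivotal step if two units of $P_j \cup \cdots \cup P_{j^*}$ are undecided.
\caption{A balanced sampling procedure of width $C$} \label{algo:2}
\end{algorithm}

\noindent All the units moved in stage $j$ have their points in $Q_j$. Since the coordinates of each innovation sum to zero, the costs in this stage are $4^{-j}$ times the costs after rescaling. Step 1 costs at most $4^{-j}CK_1^2N_j^{1-2\beta}$. When Step 2 begins, the points of $P_{j+1}$ have not been used and their probabilities are unchanged. Proposition \ref{prop:absorb} thus applies conditionally on the past, and the expected cost of Step 2 is at most $K4^{-j}N_j^{1-\rho}$. \\

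\noindent Next, we apply Proposition \ref{prop:thin} to the rescaled $P_j$ if $j \geq 1$, and to the whole population if $j=0$. Its conclusion holds for all subsets simultaneously, so it does not matter which units of $P_j$ were decided in the previous stage. It gives $\Pr(|W|>\eta N_j) \leq \exp(-N_j)$. For $j<j^*$, the expected cost of Step 3 is therefore at most
    \begin{eqnarray*}
      d\,4^{-j}N_j\left\{\exp(-N_j)+\exp(-c_3N_j/4)\right\} & \leq & K4^{-j},
    \end{eqnarray*}
and the bound $K4^{-j}$ also holds for $j=j^*$ because $N_{j^*}=O(1)$. After the stages, each $P_j$ has at most one undecided unit. The final pivotal step with index $j$ costs at most $d\,4^{-j}$, and leaves at most one undecided unit in $P_j \cup \cdots \cup P_{j^*}$. At the end no unit is undecided, since the probabilities sum to the integer $n$. From (\ref{imbalance}), we conclude that
    \begin{eqnarray} \label{up}
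      E_{\xi}(B) \leq K\sum_{j=0}^{j^*}4^{-j}N_j^{1-\rho} \leq KN^{1-\rho}.
    \end{eqnarray}

\noindent The case $C=2$, where $\beta=1/d$, is simpler when $d \geq 3$. Among $m \geq 2$ points of the unit cube, two are within distance $Km^{-1/d}$. Making each time a pivotal step on the two closest undecided units gives $B \leq K\sum_{m \leq N}m^{-2/d} \leq KN^{1-2/d}$. Together with (\ref{up}), this proves Proposition \ref{prop:up}.

\begin{prop} \label{prop:up}
  Suppose that (H1), (H2) and (H5) hold with $q \geq 4$, and let $2 \leq C \leq q$. For $N$ large enough, there is a martingale sampling algorithm of width $C$, with fixed sample size $n$ and with $T \leq N$, such that
    \begin{eqnarray*}
      E_{\xi}(B) & \leq & K\max\left(N^{1-2\beta},1\right).
    \end{eqnarray*}
\end{prop}

\noindent Proposition \ref{prop:low} with $\alpha=1/2$ gives $E_{\xi}(B) \geq cN^{1-2\beta}$ for every algorithm of width $C \leq q$, and an algorithm of width $C$ also has any larger width. Our main result follows.

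\begin{prop} \label{prop:main}
  Suppose that (H1), (H2) and (H5) hold with $q \geq 4$, and let $C \geq 2$ be fixed. Let $B_C^*$ be the infimum of $E_{\xi}(B)$ over the martingale sampling algorithms of width $C$.
  \begin{enumerate}
    \item If $C \leq q/3+1$, then $B_C^* \asymp N^{(q+3-3C)/(q+1-C)}$, which is equivalent to (\ref{main:rate}).
    \item We have $B_C^*=O(1)$ if and only if $C \geq q/3+1$.
  \end{enumerate}
  Both statements remain true if only fixed-size algorithms are allowed.
\end{prop}

\noindent For example, with $q=9$ the smallest imbalance is of order $N^{3/4}$ for $C=2$, of order $N^{3/7}$ for $C=3$ and of order $1$ for $C=4$, whereas the fast cube method moves ten units at a time. With $C=\lceil q/3\rceil+1$, Algorithm \ref{algo:2} has a bounded expected imbalance and meets the conditions on the algorithm in \citet[Proposition 4.1]{cha:2014}. It satisfies (\ref{var:bound}) for every variable of interest with the factor $\lceil q/3\rceil+1$ in place of $q+1$. \\

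\noindent Algorithm \ref{algo:2} serves to show that the lower bound is sharp, and is not meant for practical use: it relies on the law $\mu$, it searches among all sets of $C$ units, and its constants are large. Its guarantee on the imbalance holds on average under (H5), while that of the cube method holds for every bounded population. For $C>q/3+1$ we have shown that $B_C^*$ is bounded, but we have not determined its exact order. Lastly, methods such as the Gram-Schmidt walk \citep{har:sav:spi:zha:2024} combine balance and a variance bound by moving all the undecided units together. Their width is of order $N$, so the lower bounds of Section \ref{sec:3} do not restrict them.

\end{document}
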